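# Online Learning on a Switching Budget via Gradient Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of online learning with at most $S$ switches in $T$ rounds, for a general hypothesis class under Lipschitz losses. If $d(r)$ is the sequential fat-shattering dimension, the budget adds $T\sup_r r\min\{1,d(r)/S\}$ to the unconstrained rate. A proper learner attains this with switching times drawn before any data are seen. The proof treats the budget as uncertainty in the gradient of a value function, at all dyadic time scales at once. The method also closes polynomial gaps in two standard problems. For combinatorial optimization over $m$-sparse actions, the rate is $\widetilde\Theta(m\sqrt T+mT\sqrt{\min\{m,S\}}/S)$. For rank-$k$ online PCA it is $\widetilde\Theta(k\sqrt T+kT/S)$, with logarithmic dependence on the dimension, and an explicit algorithm attains it with $O(S)$ eigendecompositions.

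**Subject Classifications:**
**Online learning:** switching budgets, sequential complexities.
**Games, stochastic:** minimax duality, value function gradients.
**Algorithms:** combinatorial prediction, principal component analysis.

## 1 Introduction

Online learning asks how well a sequence of decisions can compete with the best fixed decision in hindsight. When the learner may revise its decision freely, there is a general answer: the sequential fat-shattering dimension determines the minimax regret up to logarithms (Rakhlin, Sridharan and Tewari, 2015).

Revisions are often expensive. A model must be redeployed, a route reconfigured, or a subspace recomputed. The generic remedy is to update once in each of $S$ equal batches, which turns regret $\sqrt T$ into $T/\sqrt S$. For finitely many experts one can do much better and reach $\sqrt T+T/S$. The usual arguments, however, couple successive distributions over the actions, and they pay for the cardinality or the dimension of the action set. This leaves a basic question open:

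*What does a switching budget cost for a general class, and which complexity measure decides it?*

Our answer has a parallel in robust control. Qi (2025) lets the gradient of a value function be perturbed within a set, and shows that optimizing the perturbation leaves a dual-norm term in the Hamiltonian. In our setting the perturbation belongs to the learner. Changing the action with probability $\beta$ moves a mixed action anywhere within its $\beta$-contamination neighborhood. The support function of that neighborhood becomes a negative offset in a martingale inequality, and the offsets at successive time scales telescope.

### 1.1 Related Literature and Contributions

**Limited Switching.** Lazy algorithms for experts are due to Kalai and Vempala (2005) and Geulen, Vöcking and Winkler (2010). Altschuler and Talwar (2018) found the budgeted rate for experts. They and Devroye, Lugosi and Neu (2015) also give upper bounds for combinatorial actions. For convex losses on an $N$-dimensional Euclidean ball, Agarwal et al. (2024) obtain $\widetilde O(\sqrt T+\sqrt N\,T/S)$, improving on Sherman and Koren (2021). Mhaisen and Iosifidis (2026) study moving comparators. Against adaptive adversaries $T/\sqrt S$ is unavoidable (Chen et al., 2020), so our adversary is oblivious.

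**Sequential Complexities.** We use minimax duality (Abernethy et al., 2009), online covers (Ben-David, Pál and Shalev-Shwartz, 2009; Rakhlin, Sridharan and Tewari, 2015), and offset symmetrization (Rakhlin and Sridharan, 2014). The model with arbitrary Lipschitz losses appears in Cesa-Bianchi et al. (2017).

The closest work for general classes is by Daskalakis and Golowich (2022). They construct a stable proper learner for *realizable* regression, with a bound involving $\int d(r)\,dr$. For binary classes, their learner and an online cover already yield our rate up to logarithms. We know of no earlier characterization for agnostic real-valued problems.

**Random Time Scales and Online PCA.** Random dyadic scales appear in selective prediction (Drucker, 2013), and randomized telescoping in unbiased simulation (Rhee and Glynn, 2015). Entropic algorithms for online PCA are developed by Warmuth and Kuzmin (2008) and Nie, Kotłowski and Warmuth (2016).

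**Main Contributions.**

1. **Formulation:** We bound the budgeted regret of any online game by a complexity defined through gradient uncertainty (Theorem 4.1).
2. **Characterization:** We prove upper and lower bounds in terms of $d(r)$ that match up to powers of $\log T$ (Theorem 4.4).
3. **Combinatorial Analysis:** We find the worst-case rate for $m$-sparse action sets (Theorem 5.1).
4. **A Bridge to PCA:** We give an efficient algorithm with optimal dependence on the dimension and the rank (Theorem 7.1).

The last two results compare with earlier methods as follows, ignoring logarithms. Here $N$ is the ambient dimension.

| Problem | Bounds from earlier methods | Tight rate proved here |
|---|---|---|
| Combinatorial | $mT/\sqrt S$; $\;m^{3/2}\sqrt T+m^2T/S$; $\;\sqrt{mNT}+\sqrt m\,NT/S$ | $m\sqrt T+mT\sqrt{\min\{m,S\}}/S$ |
| PCA | $kT/\sqrt S$; $\;\mathrm{poly}(N)(\sqrt T+T/S)$ | $k\sqrt T+kT/S$ |

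Section 2 fixes the model, and Section 3 defines the complexity. Section 4 proves the characterization. Section 5 treats combinatorial actions, Sections 6 and 7 treat matrices, and Section 8 concludes. Longer arguments are deferred to the appendices.

## 2 Problem Formulation and Background

Throughout, $1\le S\le T$ are integers and $\Lambda=\log_2(4T)$.

### 2.1 The Online Game with a Switching Budget

Let $\mathcal F$ be a finite set of actions, and let $\mathcal L\subset\mathbb R^{\mathcal F}$ be a bounded set of losses containing $0$. The adversary fixes $\ell_1,\dots,\ell_T\in\mathcal L$ in advance. In round $t$ a randomized learner chooses $f_t\in\mathcal F$ and then observes $\ell_t$. On every run, $f_t\ne f_{t-1}$ may hold at most $S$ times. The minimax regret is

$$V(T,S)=\inf_{\text{learner}}\ \sup_{\ell_1,\dots,\ell_T}\ \mathbb E\Big[\sum_t\ell_t(f_t)-\min_{f\in\mathcal F}\sum_t\ell_t(f)\Big].$$

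### 2.2 The Standard Supervised Framework

In supervised learning $\mathcal F\subseteq[0,1]^{\mathcal X}$. A *Lipschitz loss* has the form $\ell(f)=\phi(f(x))$, where $x\in\mathcal X$ and $\phi:[0,1]\to[0,1]$ is 1-Lipschitz.

**Definition 2.1 (Sequential Fat-Shattering Dimension).** Label each internal node of a complete binary tree of depth $d$ by a pair $(x,s)\in\mathcal X\times\mathbb R$. The tree is *$r$-shattered* if every path $\sigma\in\{\pm1\}^d$, with labels $(x_i,s_i)$, admits $f\in\mathcal F$ such that $\sigma_i(f(x_i)-s_i)\ge r/2$ for all $i$. The largest such depth is $d(r)$.

Define

$$\Gamma=T\sup_{r>0}r\min\Big\{1,\sqrt{d(r)/T}\Big\},\qquad \Pi=T\sup_{r>0}r\min\big\{1,\,d(r)/S\big\}.$$

The first quantity is the classical rate. We will show that the second is the price of the budget. Equal batching gives only the larger expression with $\sqrt{d(r)/S}$ in place of $d(r)/S$.

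## 3 Martingale Variation with Gradient Uncertainty

Suppose the losses are random with a known law, and let $f^*$ be the best action in hindsight. Consider the concave value function

$$y\mapsto\mathbb E\Big[\min_f\Big(y(f)+\sum_{s=1}^T\ell_s(f)\Big)\ \Big|\ \ell_1,\dots,\ell_t\Big].$$

The conditional law $w_t$ of $f^*$ is a supergradient of this function at $y=0$. It is a martingale in the simplex $\Sigma$ of distributions on $\mathcal F$. A learner that rarely switches holds an outdated gradient and can correct it only partly.

**Definition 3.1 (Uncertainty Set for the Gradient).** For $\beta\in[0,1]$ and $w\in\Sigma$, let $\Delta_\beta(w)=\beta(\Sigma-w)$. For a drift $\mu\in\mathbb R^{\mathcal F}$, put

$$\mathcal G_\beta(w,\mu)=\min_{\delta\in\Delta_\beta(w)}\langle w+\delta,\mu\rangle=(1-\beta)\langle w,\mu\rangle+\beta\min_f\mu(f).$$

The *variation under gradient uncertainty* is

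$$\mathfrak C_n(\beta)=\sup\ \mathbb E\sum_{t=1}^n\big[\mathcal G_\beta(w_{t-1},\mu_t)-\langle w_t,\mu_t\rangle\big].$$

The supremum ranges over filtrations generated by finitely valued variables $\xi_1,\dots,\xi_n$, martingales $w_0,\dots,w_n$ in $\Sigma$, and adapted processes $\mu_t\in\operatorname{conv}\mathcal L$.

This quantity is nonnegative, since $\mu_t=0$ is allowed. It is also nonincreasing in $\beta$. Write $\bar\mu=\mu-\min_f\mu(f)\ge0$.

**Proposition 3.2 (Reduced Form).**

$$\mathfrak C_n(\beta)=\sup\ \mathbb E\max_{f\in\mathcal F}\sum_{t=1}^n\big[(1-\beta)\,\mathbb E_{t-1}\bar\mu_t(f)-\bar\mu_t(f)\big].$$

*Proof.* The summand in Definition 3.1 equals $(1-\beta)\langle w_{t-1},\bar\mu_t\rangle-\langle w_t,\bar\mu_t\rangle$. By the martingale property, its expectation is $\mathbb E\langle w_n,(1-\beta)\mathbb E_{t-1}\bar\mu_t-\bar\mu_t\rangle$. Sum over $t$ and maximize over $w_n$. ∎

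The offset $-\beta\langle w,\bar\mu\rangle$ plays the role of the dual-norm term of Qi (2025, Sections 3 and 7).

## 4 The Minimax Regret under a Switching Budget

### 4.1 The Switching Schedule

Assume for now that $S\ge2\Lambda$. Let $H=2^J$ be the least power of two with $H\ge2\Lambda T/S$. Pad the game with zero losses to $T'=H\lceil T/H\rceil$ rounds. Then

$$H\le4\Lambda T/S\le 2T,\qquad J+1\le\Lambda,\qquad T'\le2T.\tag{1}$$

For $0\le j\le J$, let $\mathcal B_j$ be the partition of the rounds into consecutive blocks of length $2^j$. Write $B^\uparrow$ for the parent of a block $B$.

Draw $\tau$ uniformly from $\{1,\dots,H\}$ and mark the rounds congruent to $\tau$ modulo $H$. The *schedule* $\mathcal P$ consists of the marked singletons and the maximal blocks that contain no marked round. It has $(J+1)\lceil T/H\rceil\le S/2+\Lambda\le S$ parts. A learner that is constant on each part therefore respects the budget.

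A block is maximal unmarked exactly when its sibling contains a mark. Hence $B\in\mathcal B_j$ belongs to $\mathcal P$ with probability $\pi_j$, where

$$\pi_0=2/H,\qquad \pi_j=2^j/H\quad(1\le j<J).$$

Put $q_j=\sum_{j\le i<J}\pi_i$ and $\beta_j=\pi_j/q_j$. Then

$$q_0=1,\qquad q_J=0,\qquad q_j(1-\beta_j)=q_{j+1},\qquad\beta_j\ge2^j/H.\tag{2}$$

### 4.2 A Comparison Principle across Time Scales

**Theorem 4.1 (Comparison Principle).** For every game and every $S\ge2\Lambda$,

$$V(T,S)\le\mathfrak C_{T'}(0)+\sum_{j=0}^{J-1}2^j\,\mathfrak C_{T'/2^j}(2^j/H).$$

The bound holds even when the learner must be constant on the parts of $\mathcal P$.

*Proof.* We compare the gradients available at consecutive scales and telescope using (2). See Appendix A. ∎

**Proposition 4.2 (Offset Chaining).** Suppose every member of $\mathcal L$ is a Lipschitz loss. For an integer $K\ge1$, let $h_k=d(2^{-k})\ln(1+8^Kn)$. Then

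$$\mathfrak C_n(\beta)\le5n2^{-K}+16\sum_{k=1}^K2^{-k}\min\Big\{n,\ \sqrt{2nh_k},\ h_k/\beta\Big\},$$

where the last entry of the minimum is omitted if $\beta=0$.

*Proof.* We approximate the normalized losses from below. Every increment of the chain is then nonnegative and keeps its own share of the offset. See Appendix B. ∎

### 4.3 Matching Bounds

All our lower bounds come from one construction. It allows the learner more actions than the comparator.

**Proposition 4.3 (Lower Bound).** Label the internal nodes of a complete binary tree of depth $d\ge1$ by functions $v$ on the learner's actions, with $|v|\le a$. Suppose that:

- for each label there is a constant $c_v$ such that both $c_v+v$ and $c_v-v$ are admissible losses;
- for each path $\sigma$, with labels $v_i$, some comparator $f$ has $\sigma_iv_i(f)\ge a/3$ for all $i$.

Then

$$V(T,S)\ge\frac{aT}{452}\min\Big\{1,\ \max\big\{\sqrt{d/T},\ d/S\big\}\Big\}.$$

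*Proof.* See Appendix C. ∎

**Theorem 4.4 (Minimax Regret).** If $\mathcal L$ is the set of all Lipschitz losses, then

$$\frac{\max\{\Gamma,\Pi\}}{904}\ \le\ V(T,S)\ \le\ 56\Lambda^{3/2}\,\Gamma+192\Lambda^4\,\Pi+5\Lambda.$$

The upper bound uses a proper learner. The lower bound also holds for improper learners.

*Proof.* Given an $r$-shattered tree, label the node $(x,s)$ by the function $f(x)-s$ clipped to $[-r/2,r/2]$. Apply Proposition 4.3 with $c_v=1/2$ and $a=r/2$, and take the supremum over $r$. This proves the lower bound.

For the upper bound, first let $S\ge2\Lambda$. Take $K=\lceil\log_2(2T)\rceil\le\Lambda$. For $n\le T'$ we then have $h_k\le3\Lambda d(2^{-k})$. Proposition 4.2 and (1) give

$$2^j\mathfrak C_{T'/2^j}(2^j/H)\le5+16\sum_{k\le K}2^{-k}\min\{2T,Hh_k\}\le5+192\Lambda^3\Pi.$$

Theorem 4.1 therefore yields, for any set of Lipschitz losses containing $0$,

$$V(T,S)\le\mathfrak C_{T'}(0)+192\Lambda^4\Pi+5(\Lambda-1).\tag{3}$$

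Proposition 4.2 also gives $\mathfrak C_{T'}(0)\le5+16\Lambda\sqrt{12\Lambda}\,\Gamma$, which finishes this case.

Now let $S<2\Lambda$, and put $\rho=\sup_{x,f,f'}|f(x)-f'(x)|$. Any fixed action has regret at most $\rho T$. Since $d(r)\ge1$ for all $r<\rho$, we have $\Pi\ge\rho T/S$. Thus $V(T,S)\le2\Lambda\Pi$. ∎

**Remark 4.5 (Infinite Classes).** The theorem extends to every class that is totally bounded in the supremum norm. A finite $\varepsilon$-net inside the class has no larger $d(r)$ and costs at most $\varepsilon T$ in regret. The lower bound does not use finiteness.

**Corollary 4.6 (Phase Transition).** If such a class has $d(r)\asymp r^{-p}$ as $r\to0$, then

$$V(T,S)=\widetilde\Theta\Big(T^{1-1/\max\{p,2\}}+T\,S^{-1/\max\{p,1\}}\Big).$$

This follows by evaluating the two suprema. The number of switches needed to reach the unconstrained rate is about $\sqrt T$ for $p\le1$, about $T^{p/2}$ for $1\le p\le2$, and nearly $T$ for $p\ge2$. The budget thus creates a transition at $p=1$ that is invisible in the classical theory.

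## 5 Analysis of the Combinatorial Case

Let $\mathcal F\subseteq\{0,1\}^N$ consist of vectors with exactly $m$ ones, where $1\le m\le N/2$. The losses are $f\mapsto\langle f,x\rangle$ with $x\in[0,1]^N$. Put $\omega=\ln(eN/m)$. Without a budget, the worst-case rate is $m\sqrt{T\omega}$ (Koolen, Warmuth and Kivinen, 2010).

**Theorem 5.1.** There are universal constants $C,c>0$ such that every such $\mathcal F$ satisfies

$$V(T,S)\le Cm\Big(\sqrt{T\omega}+\Lambda^4\omega\,\frac TS\sqrt{\min\{m,S\}}\Big).$$

For all $m,N,S,T$, some such $\mathcal F$ satisfies

$$V(T,S)\ge\frac{c\,m}{\ln^{3/2}(4m)}\Big(\sqrt T+\frac TS\sqrt{\min\{m,S\}}\Big).$$

*Proof.* Rescale the losses by viewing each action as the function $f(x)=\langle f,x\rangle/m$.

Let $X\in\mathbb R^N$ be a sum of $n$ martingale differences with entries in $[-1,1]$. By convexity, $e^{\theta\langle f,X\rangle/m}\le m^{-1}\sum_ie^{\theta X_i}$ for every $f$. The right side has mean at most $(N/m)e^{\theta^2n/2}$. Optimizing $\theta$ gives

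$$\mathbb E\max_f\langle f,X\rangle/m\le\sqrt{2n\omega}.\tag{4}$$

At $\beta=0$ the normalizing constants in Proposition 3.2 contribute mean zero, so (4) gives $\mathfrak C_{T'}(0)\le2\sqrt{T\omega}$.

Applying (4) along a uniformly random path of an $r$-shattered tree gives $r^2d(r)\le8\omega$. Distinct paths need distinct actions, so $d(r)\le\log_2|\mathcal F|\le2m\omega$. Hence

$$\Pi\le\frac TS\sup_r\sqrt{r^2d(r)\min\{d(r),S\}}\le4\omega\frac TS\sqrt{\min\{m,S\}}.$$

Use (3), or $V\le2\Lambda\Pi$ when $S<2\Lambda$, and undo the scaling. The lower bound is proved in Appendix D. ∎

In particular, for $T\ge m$, about $\sqrt{mT}$ switches are necessary and sufficient for the optimal worst-case regret.

## 6 Uncertainty Geometry and Interpretation

For a restricted family of losses, the shape of the uncertainty set can give more than $d(r)$ predicts.

Consider online PCA. The actions are rank-$k$ orthogonal projectors $X$ on $\mathbb R^N$, with $1\le k\le N/2$. The losses are $\langle X,G\rangle=\operatorname{tr}(XG)$ with $0\preceq G\preceq I$. Gains are covered by replacing $G$ with $I-G$.

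For $k=1$ and $d<N$, the matrices $(I+e_Ne_i^\top+e_ie_N^\top)/2$, $i\le d$, are shattered at scale $d^{-1/2}$. The witnesses are the projectors onto $e_N+d^{-1/2}\sum_i\sigma_ie_i$. So $\Pi\ge T/\sqrt S$ whenever $S<N$, and Theorem 4.4 does no better than batching. We therefore examine the uncertainty set directly.

Means of random projectors fill the set $\mathcal W=\{W:0\preceq W\preceq I,\ \operatorname{tr}W=k\}$. Define

$$\mathrm{KL}(U,W)=\operatorname{tr}(U\ln U-U\ln W-U+W),$$
$$\mathsf D(U,W)=\mathrm{KL}(U,W)+\mathrm{KL}(I-U,I-W).$$

Thus $\mathsf D$ is the Bregman divergence of $\psi(W)=\operatorname{tr}[W\ln W+(I-W)\ln(I-W)]$.

**Proposition 6.1 (Distance to the Uncertainty Set).** Let $U,W\in\mathcal W$ with $0\prec W\prec I$.

1. For all $\beta>0$ and $0\preceq G\preceq I$, we have $(1-\beta)\langle W,G\rangle-\langle U,G\rangle\le\mathrm{KL}(U,W)/\beta$.
2. For $\beta\in(0,1]$, let $Y=(U-(1-\beta)W)/\beta$. From an eigendecomposition of $Y$ one can compute $Z\in\mathcal W$ such that $\langle Z-Y,G\rangle\le\mathsf D(U,W)/\beta^2$ for all $0\preceq G\preceq I$.

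*Proof.* See Appendix E. ∎

So $U$ lies within $\mathsf D(U,W)/\beta$, in terms of loss, of the neighborhood $(1-\beta)W+\beta\mathcal W$. This error is of second order in the displacement. A small change of learning rate between time scales can pay for it.

## 7 A Bridge to Online PCA

### 7.1 A Multiscale Lazy Algorithm

In this section $\omega=\ln(eN/k)$. Put $\kappa_j=\sqrt{T'/\omega}+jH$ and $G_B=\sum_{t\in B}G_t$. Define the mirror step

$$\mathrm{M}_\kappa(W,G)=\arg\min_{U\in\mathcal W}\ \langle U,G\rangle+\kappa\,\mathsf D(U,W).$$

**Algorithm 1.** Draw the schedule $\mathcal P$. Give each block $B$ an *anchor* $W_B$, which depends only on losses before $B$:

1. The first block of $\mathcal B_J$ has anchor $(k/N)I$.
2. If $B'\in\mathcal B_J$ immediately follows $B\in\mathcal B_J$, then $W_{B'}=\mathrm M_{\kappa_J}(W_B,G_B)$.
3. A left child inherits its parent's anchor.
4. A right child $B'\in\mathcal B_j$ with left sibling $B$ has $W_{B'}=\mathrm M_{\kappa_{j+1}}(W_B,G_B)$.

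At the start of each $B\in\mathcal P\cap\mathcal B_j$, apply Proposition 6.1(2) with $(U,W,\beta)=(W_B,W_{B^\uparrow},\beta_j)$ to obtain $Z_B$. Draw a rank-$k$ projector with mean $Z_B$, by systematic sampling of its eigenvectors, and play it throughout $B$.

If $S<2\Lambda$, play a fixed projector instead.

### 7.2 Regret and Running Time

**Theorem 7.1.** Algorithm 1 makes at most $S$ switches and has expected regret at most

$$3k\sqrt{T\omega}+4\Lambda^2\,\frac{k\omega T}{S}.$$

It uses $O(N^2T+N^3S)$ arithmetic operations, counting $O(N^3)$ for each of its $O(S)$ eigendecompositions, and it solves $O(S)$ monotone scalar equations. Every learner with at most $S$ switches has worst-case regret

$$\Omega\big(\min\{kT,\ k\sqrt{T\omega}+k\omega T/S\}\big).$$

*Proof.* See Appendix F. ∎

The optimal regret $O(k\sqrt{T\omega})$ is therefore reached with $O(\Lambda^2\sqrt{T\omega})$ switches. Once $T\ge N^2\omega\Lambda^4$, the amortized matrix work is $O(N^2)$ per round. For such horizons this meets the running time sought by Hazan, Kale and Warmuth (2010).

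## 8 Conclusion

A switching budget acts as gradient uncertainty at every time scale. This view gives the minimax regret of general classes under Lipschitz losses, of combinatorial optimization, and of online PCA, each up to logarithmic factors. In all three problems, switching times chosen without looking at the data suffice.

We have not determined the optimal powers of $\log T$. The learner of Theorem 4.1 comes from the minimax theorem, so the efficiency of the combinatorial rate also remains open. Finally, the lower bound in Theorem 4.4 uses clipped losses, and Section 7 shows that a restricted loss family can be easier.

# Appendices

## A Proof of Theorem 4.1

**Step 1: Duality.** We may assume that $\mathcal L$ is finite. Rounding the losses to a finite $\varepsilon$-net of $\mathcal L$ containing $0$ costs at most $2\varepsilon T$ and does not increase $\mathfrak C$.

Take as pure strategies the maps from $\tau$ and the history to actions that are constant on the parts of $\mathcal P$. Average the payoff over $\tau$. This is a finite game. By the minimax theorem, it suffices to bound the expected regret against a known law of $(\ell_1,\dots,\ell_{T'})$, independent of $\tau$.

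**Step 2: The Learner.** Let $f^*$ be the best action in hindsight, with ties broken by a fixed rule. Condition on the losses before a block $B$. Let $w_B$ be the conditional law of $f^*$, and let $\mu_B\in\operatorname{conv}\mathcal L$ be the conditional mean of $|B|^{-1}\sum_{t\in B}\ell_t$. Define

$$A_j=2^j\,\mathbb E\sum_{B\in\mathcal B_j}\min_f\mu_B(f),\qquad C_j=\mathbb E\sum_{B\in\mathcal B_j}\sum_{t\in B}\langle w_B,\ell_t\rangle.$$

On each $B\in\mathcal P$ the learner plays a minimizer of $\mu_B$. Its expected loss is $\sum_{j<J}\pi_jA_j$.

**Step 3: Consecutive Scales.** Both $w_B$ and $w_{B^\uparrow}$ are known at the start of $B$. Conditioning at that time gives, for $j<J$,

$$(1-\beta_j)C_{j+1}+\beta_jA_j-C_j=2^j\,\mathbb E\sum_{B\in\mathcal B_j}\big[\mathcal G_{\beta_j}(w_{B^\uparrow},\mu_B)-\langle w_B,\mu_B\rangle\big].$$

In time order, $(w_B)_{B\in\mathcal B_j}$ is a martingale and $\mu_B$ is adapted to the same filtration. For a right child, $w_{B^\uparrow}$ is the preceding term of this martingale. For a left child, $w_{B^\uparrow}=w_B$ and the summand is nonpositive, so replacing $\mu_B$ by $0$ can only increase it. The right side is therefore at most $2^j\mathfrak C_{T'/2^j}(\beta_j)$.

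**Step 4: Telescoping.** Multiply by $q_j\le1$ and use (2):

$$q_{j+1}C_{j+1}-q_jC_j+\pi_jA_j\le2^j\,\mathfrak C_{T'/2^j}(2^j/H).$$

The left sides sum to $\sum_j\pi_jA_j-C_0$. Finally, let $w_t$ be the law of $f^*$ given $\ell_1,\dots,\ell_t$. Then

$$C_0-\mathbb E\sum_t\ell_t(f^*)=\mathbb E\sum_t\langle w_{t-1}-w_t,\ell_t\rangle\le\mathfrak C_{T'}(0).$$

Adding the two bounds completes the proof. ∎

## B Proof of Proposition 4.2

Put $r_k=2^{-k}$, $M=4^K$ and $\varphi(h)=\min\{n,\sqrt{2nh},h/\beta\}$. The function $\varphi$ is concave with $\varphi(0)=0$, hence subadditive.

**Step 1: Online Covers.** A *predictor* reads a stream of $nM$ points of $\mathcal X$ and outputs a number in $[0,1]$ after each point. For each $k\le K$ there is a set of at most $e^{h_k}$ predictors with the following property. For every stream and every $f\in\mathcal F$, one of them is always within $r_k$ of $f$. We recall the standard construction.

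Split $[0,1]$ into $2^k$ cells of width $r_k$. Maintain a class $\mathcal F'$, initially $\mathcal F$. At a point $x$, call a cell *full* if the members of $\mathcal F'$ whose value at $x$ lies in it form a nonempty class with the same dimension at scale $r_k$ as $\mathcal F'$.

Two nonadjacent full cells would give a deeper shattered tree. So some number in $[0,1]$ is within $r_k$ of every point of every full cell. By default, output such a number.

A predictor is specified by a list of at most $d(r_k)$ pairs (position, cell). At a listed position it outputs a point of the listed cell and restricts $\mathcal F'$ to that cell. To track $f$, list the positions where its cell is not full. Each such position lowers the dimension and keeps $f$ in $\mathcal F'$, so $d(r_k)$ entries suffice. There are at most $(1+nM2^k)^{d(r_k)}\le e^{h_k}$ lists.

**Step 2: Symmetrization.** Fix a process in Proposition 3.2, and let $f^*$ attain the maximum there. It is a function of $\xi_1,\dots,\xi_n$.

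Generate the process as follows. Given $\xi_1,\dots,\xi_{t-1}$, draw independent copies $\xi_t^+,\xi_t^-$ of the next variable, with drifts $\mu_t^+,\mu_t^-$. Then draw a uniform sign $\epsilon_t$ and set $\xi_t=\xi_t^{-\epsilon_t}$.

Given the whole path $\xi_1,\dots,\xi_n$, the unused copy still has the law of $\xi_t$ given $\xi_1,\dots,\xi_{t-1}$. The quantity to be bounded thus equals

$$\sum_{s=\pm1}\mathbb E\sum_t\gamma_t^s\,\bar\mu_t^s(f^*),\qquad\gamma_t^s=(1-\beta/2)s\epsilon_t-\beta/2.$$

We bound one value of $s$ and drop it from the notation. Note that $|\gamma_t|\le1$.

**Step 3: Sampling.** Write $\mu_t$ as a mixture of Lipschitz losses, and put $c_t=\min_f\mu_t(f)\ge0$. Before $\epsilon_t$ is drawn, sample $M$ independent pairs $(x_{ti},\phi_{ti})$ from this mixture. Define

$$\hat\mu_t(f)=\frac1M\sum_i\phi_{ti}(f(x_{ti})),\qquad D_t=(\hat\mu_t(f^*)-c_t)_+\in[0,1].$$

The samples do not influence the path. Conditionally on all the copies and signs, they remain independent draws from the mixture. Hence

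$$\mathbb E|D_t-\bar\mu_t(f^*)|\le\frac1{2\sqrt M}=\frac{r_K}2.$$

**Step 4: Approximation from Below.** Run the predictors on the stream $(x_{ti})$. For any tuple $(p_1,\dots,p_k)$ of predictors, one per level, let $p_k(t,i)$ be the output at $x_{ti}$, and put

$$u_{tk}=\frac1M\sum_i\phi_{ti}(p_k(t,i))-r_k-c_t,\qquad b_{tk}=\max\{0,u_{t1},\dots,u_{tk}\},\qquad b_{t0}=0.$$

Let $y_{tk}$ be $b_{tk}-b_{t,k-1}$ clipped to $[0,4r_k]$. For each fixed tuple, $y_{tk}$ is known before $\epsilon_t$ is drawn.

For the predictors that track $f^*$, we have $D_t-2r_k\le b_{tk}\le D_t$ for $0\le k\le K$. The clipping is then inactive, and $|D_t-\sum_{k\le K}y_{tk}|\le2r_K$.

**Step 5: The Maximal Inequality.** If $y\in[0,\rho]$ is known before $\epsilon_t$, then conditionally

$$\mathbb E\,e^{\theta\gamma_ty}\le\exp(\theta^2y^2/2-\theta\beta y/2)\qquad(\theta\ge0).$$

For at most $e^h$ such processes, it follows that $\mathbb E\max\sum_t\gamma_ty_t\le\rho\,\varphi(h)$. Indeed, $\theta=\beta/\rho$ gives $\rho h/\beta$. Discarding the offset and optimizing $\theta$ gives $\rho\sqrt{2nh}$. The bound $\rho n$ is trivial.

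Level $k$ has at most $e^{h_1+\dots+h_k}$ tuples. Therefore

$$\mathbb E\sum_t\gamma_t\bar\mu_t(f^*)\le\tfrac52nr_K+\sum_k4r_k\,\varphi(h_1+\dots+h_k)\le\tfrac52nr_K+8\sum_kr_k\varphi(h_k).$$

The last step uses subadditivity and $\sum_{k\ge i}r_k\le2r_i$. Add the two values of $s$. ∎

## C Proof of Proposition 4.3

**Step 1: The Adversary.** Choose positive integers $d'\le d$, $b$ and $h$ with $d'bh\le T$. Play $d'$ phases, each consisting of $b$ blocks of $h$ rounds. Any remaining rounds have zero loss.

Start at the root. In a phase at node $v$, each block receives an independent uniform sign $\epsilon$ and has loss $c_v-\epsilon v$ in all its rounds. Then move to the child given by the sign of the sum of these $b$ signs, breaking ties arbitrarily. The sequence does not depend on the learner. The constants $c_v$ cancel in the regret, so we ignore them.

By Khintchine's inequality, a sum of $b$ signs has expected absolute value at least $\sqrt{b/2}$. The comparator for the realized path therefore has expected loss at most $-ahd'\sqrt b/5$.

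The learner's first action in a block is independent of the block's sign, so keeping it gives expected loss zero. Switching inside a block gains at most $2ah$, and this happens in at most $S$ blocks. Thus

$$V(T,S)\ge ah\big(d'\sqrt b/5-2S\cdot\mathbf 1[h>1]\big).$$

**Step 2: The First Term.** Take $h=1$, $d'=\min\{d,T\}$ and $b=\lfloor T/d'\rfloor$. This gives $V\ge a\sqrt{T\min\{d,T\}}/8$.

**Step 3: The Second Term.** Take $d'=\min\{d,S\}$ and $b=\lceil225S^2/d'^2\rceil\le226S^2/d'^2$.

If $d'b\le T$, put $h=\lfloor T/(d'b)\rfloor$. Then $V\ge ahS\ge aTd'/(452S)$.

Otherwise $Td'<226S^2$, so $Td'/S\le16\sqrt{Td'}$. Step 2 then gives $V\ge aTd'/(128S)$. ∎

## D Proof of the Lower Bound in Theorem 5.1

We may assume that $m$ is a power of two and $N=2m$. Surplus coordinates can be fixed and given zero loss, which changes only the constant.

Encode $f\in\{\pm1\}^m$ as $((1+f)/2,(1-f)/2)$, and encode loss vectors $u\in\{\pm1\}^m$ in the same way. The loss is then $m/2+\langle u,f\rangle/2$.

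Put $\lambda=\ln(4m)$ and $d=\min\{S,\lfloor m/(32\lambda^2)\rfloor\}$. If $d=0$, then $m$ is bounded by a universal constant. In that case two opposite actions and Proposition 4.3 with depth one suffice.

Otherwise let $u_1,\dots,u_{2d}$ be distinct rows of an $m\times m$ Hadamard matrix, and put $\rho=m/\sqrt{4d\lambda}$. For $\sigma\in\{\pm1\}^{2d}$, define

$$w^\sigma=\frac\rho m\sum_i\sigma_iu_i,\qquad\text{so that}\qquad\langle u_i,w^\sigma\rangle=\rho\sigma_i.$$

For uniform $\sigma$, Hoeffding's inequality shows that each coordinate of $w^\sigma$ leaves $[-1,1]$ with probability at most $1/(2m)$. So at least half of all $\sigma$ have $w^\sigma\in[-1,1]^m$. Call these *good*.

For good $\sigma$, round the coordinates of $w^\sigma$ independently and without bias to $\pm1$. By Hoeffding's inequality and a union bound, some outcome $f^\sigma$ satisfies

$$|\langle u_i,f^\sigma-w^\sigma\rangle|\le\sqrt{2m\lambda}\le\rho/2\qquad\text{for all }i.$$

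Let $\mathcal F$ consist of these vectors. They satisfy $\sigma_i\langle u_i,f^\sigma\rangle\in[\rho/2,3\rho/2]$.

There are at least $2^{2d-1}>\sum_{i<d}\binom{2d}i$ good vectors. By the Sauer–Shelah lemma they shatter some set of $d$ coordinates. Label the levels of a tree by $v_i=\langle u_i,\cdot\rangle/2$ for those coordinates, and apply Proposition 4.3 with $a=3\rho/4$. Since $d\le S\le T$,

$$V(T,S)=\Omega\Big(m\lambda^{-1/2}\big(\sqrt T+T\sqrt d/S\big)\Big).$$

Finally, $d\ge\min\{m,S\}/(64\lambda^2)$. ∎

## E Proof of Proposition 6.1

**Part 1.** We prove the inequality for arbitrary $U\succeq0$ and $W\succ0$. Let their eigenpairs be $(a_i,u_i)$ and $(b_j,w_j)$. The scalar inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, weighted by $\langle u_i,w_j\rangle^2$ and summed, gives

$$\mathrm{KL}(U,W)\ge\|U^{1/2}-W^{1/2}\|_F^2.$$

Put $x=\|W^{1/2}G^{1/2}\|_F$ and $y=\|U^{1/2}G^{1/2}\|_F$. Since $G\preceq I$, the triangle inequality gives $(x-y)^2\le\mathrm{KL}(U,W)$. Hence

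$$\langle W-U,G\rangle=x^2-y^2\le2x(x-y)\le\beta\langle W,G\rangle+\mathrm{KL}(U,W)/\beta.$$

**Part 2.** Apply Part 1 with $G$ the projector onto the negative eigenspace of $Y$. The negative eigenvalues then have total magnitude at most $\mathrm{KL}(U,W)/\beta^2$. The same argument for $I-U$ and $I-W$ controls the negative eigenvalues of $I-Y$.

Clipping the eigenvalues of $Y$ to $[0,1]$ therefore moves them by a total of $e\le\mathsf D(U,W)/\beta^2$. Since $\operatorname{tr}Y=k$, a further total movement of at most $e$ within $[0,1]$ restores the trace. Call the result $Z$.

The matrix $Z-Y$ has trace zero and trace norm at most $2e$. Its positive part thus has trace at most $e$, which proves the claim. ∎

## F Proof of Theorem 7.1

If $S<2\Lambda$, the claimed upper bound exceeds $kT$ and is trivial. In Steps 1–4 assume $S\ge2\Lambda$.

**Step 1: The Mirror Step.** The point $W'=\mathrm M_\kappa(W,G)$ satisfies $0\prec W'\prec I$ and

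$$\nabla\psi(W')=\nabla\psi(W)-G/\kappa+\nu I,\tag{5}$$

where $\nabla\psi(W)=\ln W-\ln(I-W)$ and the scalar $\nu$ makes the trace equal to $k$. For all $U\in\mathcal W$, the three-point identity gives

$$\langle W',G\rangle+\kappa\mathsf D(W',W)+\kappa\mathsf D(U,W')=\langle U,G\rangle+\kappa\mathsf D(U,W).\tag{6}$$

**Step 2: Averaging over the Schedule.** The anchors do not depend on $\tau$. For a round $t$, let $B_j\in\mathcal B_j$ be the block containing it. Let $Y_{B_j}$ be the corresponding matrix in Proposition 6.1(2). By (2),

$$\sum_{j<J}\pi_jY_{B_j}=\sum_{j<J}\big(q_jW_{B_j}-q_{j+1}W_{B_{j+1}}\big)=W_{\{t\}}.$$

The expected action is $\sum_j\pi_jZ_{B_j}$, and $\pi_j/\beta_j^2=q_j^2/\pi_j\le H/2^j$. Summing Proposition 6.1(2) over all rounds shows that the expected total loss is at most $\sum_{B\in\mathcal B_J}c(B)$, where

$$c(B)=\sum_{t\in B}\langle W_{\{t\}},G_t\rangle+H\sum_{B'\subsetneq B}\mathsf D(W_{B'},W_{B'^\uparrow}).$$

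The second sum runs over the dyadic blocks strictly inside $B$.

**Step 3: Induction over Scales.** We claim that for all $B\in\mathcal B_j$ and $U\in\mathcal W$,

$$c(B)\le\langle U,G_B\rangle+\kappa_j\mathsf D(U,W_B)+2^jk/\kappa_0.\tag{7}$$

For $j=0$, use Proposition 6.1(1) with $\beta=1/\kappa_0$, together with $\langle W_B,G_B\rangle\le k$.

Now let $P\in\mathcal B_{j+1}$ have anchor $W$, left child $B$ and right child $B'$. Put $W'=W_{B'}$. Then $c(P)=c(B)+c(B')+H\mathsf D(W',W)$.

Apply (7) to $B$ with comparator $W'$, and to $B'$ with comparator $U$. Since $\kappa_{j+1}=\kappa_j+H$,

$$c(P)\le\langle W',G_B\rangle+\kappa_{j+1}\mathsf D(W',W)+\kappa_{j+1}\mathsf D(U,W')+\langle U,G_{B'}\rangle+2^{j+1}k/\kappa_0.$$

Identity (6) turns this into (7) for $P$.

**Step 4: Summation and Running Time.** For $B\in\mathcal B_J$, apply (7) with comparator $W'=\mathrm M_{\kappa_J}(W_B,G_B)$, and then (6):

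$$c(B)\le\langle U,G_B\rangle+\kappa_J\big(\mathsf D(U,W_B)-\mathsf D(U,W')\big)+Hk/\kappa_0.$$

The divergences telescope over the blocks of $\mathcal B_J$. For a projector $U$,

$$\mathsf D\big(U,\tfrac kNI\big)=k\ln\tfrac Nk+(N-k)\ln\tfrac N{N-k}\le k\omega.$$

The regret is therefore at most $(\kappa_0+JH)k\omega+kT'/\kappa_0=2k\sqrt{T'\omega}+JHk\omega$. Inequalities (1) give the stated bound.

By (5), it suffices to maintain the sums $G_B$ and the matrices $\nabla\psi(W_B)$ modulo multiples of $I$. This costs $O(N^2)$ for each of the $O(T)$ blocks. Each part of $\mathcal P$ needs two anchors and one matrix $Z_B$. That requires three eigendecompositions and two scalar equations for $\nu$.

**Step 5: The Lower Bound.** Let $d=\lfloor\log_2(N/k)\rfloor$, which is of order $\omega$. Choose $2^d$ disjoint groups of $k$ coordinates, indexed by $\sigma\in\{\pm1\}^d$. Let $E_i$ be the diagonal matrix with entry $\sigma_i$ on group $\sigma$ and zero elsewhere.

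The losses $(I\pm E_i)/2$ are admissible. The function $v_i(X)=\langle X,E_i\rangle/2$ satisfies $|v_i|\le k/2$, and the projector onto group $\sigma$ has $\sigma_iv_i=k/2$. Proposition 4.3 with $a=k/2$ completes the proof. ∎
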